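# Random Gilbert–Varshamov Codes Beyond the Rate Condition: Typical Exponent and Exact Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The typical error exponent of generalized random Gilbert–Varshamov (RGV) codes is known under a rate condition that makes the *load*, the average number of exclusion balls covering a word, exponentially small. We let the load grow to a small constant times the block length $n$. Under two conditions on the overlap of the balls and a continuity condition on the minimum distance, the known formula remains valid. When pairwise errors dominate, we determine the error probability of a typical code up to a factor $1+o(1)$. For discrete memoryless channels in which every two inputs share an output, and at rates where the expurgated exponent has slope $-\rho<-1$, the Bhattacharyya distance and maximum likelihood decoding give the prefactor $n^{(1-3\rho)/2}$, or $n^{1-3\rho/2}$ for singular channels. Both improve on the known $O(n^{-1/2})$. Finally, we give an example with mismatched decoding in which the construction runs at more than twice the Gilbert–Varshamov rate and has a positive exponent, although the expurgated exponent is not positive for any composition.

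## I. Introduction

At low rates, the average error probability of a random code is dominated by rare codes with close codewords. Gallager [1] removed their effect by expurgation, and Csiszár and Körner [2] gave a constant composition bound for general decoding metrics. One can also study the typical random coding (TRC) exponent $\lim -\frac1n\mathbb E\log P_{\rm e}$. Barg and Forney [3] computed it for the binary symmetric channel. Merhav [4] computed it for constant composition codes with the generalized likelihood decoder (GLD) of [5], and Tamir *et al.* [6] bounded the tails around it.

Somekh-Baruch, Scarlett and Guillén i Fàbregas [7] introduced RGV codes, in which each codeword is drawn uniformly among the words that are far from all earlier codewords. Truong and Guillén i Fàbregas [8, Theorem 1] found the TRC exponent of this ensemble, and showed that its best value is the expurgated exponent. Both papers keep the rate a fixed amount below the Gilbert–Varshamov rate. Every codeword is then drawn from all but an exponentially small fraction of the type class, so the codewords are almost independent.

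Two further lines of work are relevant. The first concerns subexponential factors. Altuğ and Wagner [9] refined the random coding bound, and Scarlett *et al.* [10] obtained the prefactor $O(n^{-1/2})$ for the expurgated bound. The latter is the best bound we know for general channels at low rates. The second concerns minimum distance. Jiang and Vardy [11] improved the Gilbert–Varshamov bound by a factor linear in $n$; see [12] for other metric spaces and [13] for linear codes. Bennett, Frieze, Newman and Pegden [14] obtained a gain of this kind for the random greedy process on Kneser graphs. These results concern code size and do not determine the error probability.

### A. Contributions

We study RGV codes with load up to a small multiple of $n$. The last codewords may then be drawn from an exponentially small fraction of the type class.

- Theorem 1 extends the TRC formula of [8] to this regime, under the overlap conditions of Section III and continuity in the minimum distance. Outside a finite set of rates, it covers every distance function at load $o(n)$ and the mutual information distance at linear load.
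- Theorem 2 determines the typical error probability up to a factor $1+o(1)$ when both overlap conditions hold and pairwise errors dominate.
- Theorem 3 and Corollary 2 treat matched decoding with the Bhattacharyya distance, on the curved part of the expurgated exponent of channels in which every two inputs share an output. They give the order of the error probability, its constant in the nonlattice case, and a smaller prefactor than [10].
- Theorem 4 shows, by an example, that without the rate condition RGV codes can exceed the expurgated exponent optimized over the composition.

The gain in code size in Theorems 1–3 is subexponential. We do not obtain a general formula above the Gilbert–Varshamov rate.

Our analysis of the construction adapts the method of [14], including the separate treatment of pairs with many common neighbours. Bennett and Bohman [15] estimated the probability that a greedy process selects given vertices, as Lemma 2 does. The use of type enumerators follows [4], [5], [8].

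### B. Notation

Logarithms are natural. Words are in boldface, and $\hat P$ denotes their joint type. Fix a positive distribution $Q$ on $\mathcal X$ and types $Q_n$ with $\max_x|Q_n(x)-Q(x)|\le1/n$. Let $\mathcal T$ be the type class of $Q_n$ and $N=|\mathcal T|$. The set of couplings of $Q$ with itself is $\mathcal Q$, and $I_P=I_P(X;X')$. We write $u_n\asymp v_n$ if the ratio stays between positive constants. Statements hold for all large $n$, and standard type estimates [16] are used without comment.

### C. Structure of the Paper

Section II defines the decoder, and Section III describes the ensemble and its properties. Section IV treats the TRC exponent, Section V the concentration of the error probability, and Section VI the example. Auxiliary results are proved in the appendices.

## II. Preliminaries

A code $\{\boldsymbol x_1,\dots,\boldsymbol x_M\}\subset\mathcal T$ is used on a discrete memoryless channel $W$. We assume $\frac1n\log M\to R$ with $0<R<H(Q)$. Given $\boldsymbol y$, the GLD outputs $m$ with probability proportional to $\exp\{ng(\hat P_{\boldsymbol x_m\boldsymbol y})\}$. The average error probability is $P_{\rm e}$.

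The metric $g$ is continuous unless stated otherwise. We also consider the *matched* metrics $g(P)=\beta\,\mathbb E_P\log W(Y|X)$. The limit $\beta=\infty$ is maximum likelihood (ML) decoding with uniform tie-breaking.

As in [5], [8], let

$$\alpha(R,P_Y)=\max_{P_{\tilde X|Y}:\ P_{\tilde X}=Q,\ I(\tilde X;Y)\le R}\{g(P_{\tilde XY})-I(\tilde X;Y)+R\},$$

$$\Gamma(P,R)=\min_{P_{Y|XX'}}\Big\{D(P_{Y|X}\|W|Q)+I(X';Y|X)+\big[\max\{g(P_{XY}),\alpha(R,P_Y)\}-g(P_{X'Y})\big]_+\Big\},$$

$$E_{\rm ex}(R,Q)=\min_{P\in\mathcal Q:\ I_P\le R}\{\Gamma(P,R)+I_P-R\}.$$

For $R>0$, the function $\alpha$ is jointly continuous in $(R,Q,P_Y)$. Upper semicontinuity follows by compactness, and lower semicontinuity by mixing a maximizer with the product of its marginals. The first two terms in $\Gamma$ add up to $D(P_{Y|XX'}\|W|P)$, so the minimum may be taken over the fixed compact set of channels that are absolutely continuous with respect to $W$. Hence $\Gamma$ is also continuous.

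## III. RGV Random Codebook Ensembles and Properties

### A. RGV Random Codebook Ensembles

Let $\Omega$ be the set of continuous symmetric functions of the joint type of two words. Fix $d\in\Omega$ and thresholds $\Delta_n\ge\Delta$ with $\Delta_n\to\Delta$. A pair of words, or its type, is *allowed* if $d>\Delta_n$ and *forbidden* otherwise. The ball $\mathcal B(\boldsymbol x)$ consists of the words of $\mathcal T$ that form a forbidden pair with $\boldsymbol x$.

Starting from $\mathcal T_0=\mathcal T$, draw $\boldsymbol X_i$ uniformly from $\mathcal T_{i-1}$ and set $\mathcal T_i=\mathcal T_{i-1}\setminus\mathcal B(\boldsymbol X_i)$. If no word remains before $M$ have been drawn, the construction *stalls* and we put $P_{\rm e}=1$.

All balls have the same size $V$. Put $p=V/N$ and define the **load**

$$K=Mp.$$

The rate condition of [7], [8] is that, for some $\delta>0$,

$$R\le R_{\rm GV}-2\delta,\qquad R_{\rm GV}=\min_{P\in\mathcal Q:\ d(P)\le\Delta}I_P. \tag{1}$$

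It implies $K\le e^{-n\delta}$. The volume argument behind the construction fails once $K$ exceeds one.

### B. Properties of RGV Codebooks

Fix $0<\eta<R$. Call $\boldsymbol x,\boldsymbol x'$ *twins* if $|\mathcal B(\boldsymbol x)\cap\mathcal B(\boldsymbol x')|>Ne^{-n(R+3\eta)}$. We use two overlap conditions.

- **(C1)** Each word has at most $Ne^{-n(R+3\eta)}$ twins.
- **(C2)** Every pair of twins is forbidden.

Let $\mathcal R_0$ be the finite set of entropies $H(f(X))$, where $X\sim Q$ and $f$ is any function on $\mathcal X$.

**Lemma 1.**

1. If $R\notin\mathcal R_0$, there is $\eta=\eta(Q,R)$ such that (C1) holds for every $d\in\Omega$ whenever $K\le n$.
2. If (C1) holds and all allowed types have $I_P\le R+\eta$, then (C2) holds.
3. Under (1), both conditions hold for small $\eta$.

*Proof:* See Appendix A.

The exceptional set is needed. If $d(P)=P[f(X)\ne f(X')]$ and $\Delta_n=0$, the balls partition $\mathcal T$. The construction then cannot pass load one, which it reaches at rate $H(f(X))$.

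The next lemma shows that a few codewords are almost independent, apart from the distance constraint, even when the whole code is strongly dependent.

**Lemma 2.** Let $k\le4$ and $i_1<\dots<i_k\le M$, and let $\mathsf p$ be the probability that $\boldsymbol X_{i_l}=\boldsymbol x_l$ for $l=1,\dots,k$. It vanishes unless the words $\boldsymbol x_l$ are pairwise allowed. The following estimates are uniform in the indices and the words.

1. If $K\le1/2$, the construction cannot stall, and $\mathsf p=(1+O(K))N^{-k}$ for pairwise allowed words.
2. If (C1) holds and $K\le\eta n/200$, it stalls with probability at most $\exp(-e^{n\eta/5})$, and $\mathsf p=O(e^{8K})N^{-k}$. If the words are pairwise allowed and no two are twins, then
$$\mathsf p=\big(1+O(e^{-n\eta/6})\big)N^{-k}. \tag{2}$$

*Proof:* See Appendix B.

### C. Properties of Type Enumerators

Let $A_m(P)$ count the ordered pairs of type $P$ among the first $m$ codewords. Let $\lambda(P)=e^{-n(I_P+o(1))}$ be the probability that two independent uniform words of $\mathcal T$ have type $P$.

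**Lemma 3.** Suppose that $\mathsf p=(1+O(\epsilon))N^{-k}$, with $\epsilon\le1$, for all pairwise allowed words and all indices up to $m$. Then every allowed type $P$ satisfies

$$\mathbb E\Big(\frac{A_m(P)}{m^2\lambda(P)}-1\Big)^2=O\Big(\epsilon+\frac1m+\frac1{m^2\lambda(P)}\Big).$$

*Proof:* The mean of $A_m(P)$ is $(1+O(\epsilon+1/m))m^2\lambda$. For independent words, two pairs that share at most one index both have type $P$ with probability $\lambda^2$, by permutation invariance. Hence $\mathbb EA_m(P)^2\le(1+O(\epsilon))(m^4\lambda^2+4m^3\lambda^2+2m^2\lambda)$. ∎

## IV. Typical Random Coding Exponent

Define

$$E_+=\inf_{P\in\mathcal Q:\ I_P\le2R,\ d(P)>\Delta}\{\Gamma(P,R)+I_P-R\},$$

and define $E_-$ in the same way with the constraint $d(P)\ge\Delta$.

**Theorem 1.** Assume (C1) and $K\le\eta n/200$. Assume also that (C2) holds or that $K=o(n)$. Then, for every continuous $g$ and every $\epsilon>0$,

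$$\mathbb P\Big[E_--\epsilon\le-\tfrac1n\log P_{\rm e}\le E_++\epsilon\Big]\ge1-e^{-\Omega(n)}.$$

If $E_-=E_+$, the TRC exponent exists and equals this value.

The quantity $E_+$ is the formula of [8, Theorem 1], and Lemma 1 shows that the hypotheses hold under (1). The requirement $E_-=E_+$ is a continuity condition of the kind used in [7]. By monotonicity it holds for all but countably many $\Delta$. It also holds when $d$ is concave on $\mathcal Q$ and $d(Q\times Q)>\Delta$, as one sees by mixing $P$ with $Q\times Q$. Lemma 1 now gives the following.

**Corollary 1.** Let $R\notin\mathcal R_0$. For every $d\in\Omega$ with $E_-=E_+$, the TRC exponent is $E_+$ whenever $K=o(n)$. For $d(P)=-I_P$ and $\Delta=-R$, it is $E_{\rm ex}(R,Q)$ whenever $K\le cn$, where $c=c(Q,R)>0$.

### A. Proof of Theorem 1

By Lemma 2, stalling is negligible and

$$\mathsf p\le e^{o(n)}N^{-k}\quad\text{for all words and indices.} \tag{3}$$

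Fix a small $\epsilon>0$ and put $M'=\lfloor e^{n(R-\epsilon)}\rfloor$. The first $M'$ codewords have load $M'p\le e^{-n\epsilon/2}$.

We use Freedman's inequality [17]. Suppose that a martingale starting at zero has increments bounded by $\theta$ in absolute value and conditional variances with sum at most $\sigma^2$. Then its absolute value ever reaches $t$ with probability at most $2\exp\{-t^2/(2\sigma^2+2\theta t)\}$.

*1) Lower bound on the exponent.* Fix $\boldsymbol y$. Choose a joint type $P_{\tilde XY}$ with $I(\tilde X;Y)\le R-2\epsilon$ that attains $\alpha(R-2\epsilon,\hat P_{\boldsymbol y})$ up to $o(1)$. Let $\mathcal S\subset\mathcal T$ be the set of words having this joint type with $\boldsymbol y$.

Each of the first $M'$ codewords removes at most a fraction $V/|\mathcal S|\le e^{-n\epsilon}$ of $\mathcal S$. The conditional mean of this fraction is at most $2p$. By Freedman's inequality, half of $\mathcal S$ survives these draws, except with doubly exponentially small probability.

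While half survives, each draw lands in $\mathcal S$ with probability at least $|\mathcal S|/(2N)$. By the Chernoff bound, at least $M'|\mathcal S|/(4N)\ge e^{n(\epsilon-o(1))}$ codewords lie in $\mathcal S$, again except with doubly exponentially small probability. A union bound over $\boldsymbol y$ gives

$$\sum_{\tilde m\ne m}\exp\{ng(\hat P_{\boldsymbol X_{\tilde m}\boldsymbol y})\}\ge\exp\{n\alpha(R-2\epsilon,\hat P_{\boldsymbol y})\}\quad\text{for all }m,\boldsymbol y.$$

Inserting this in the GLD and summing over the conditional types of $\boldsymbol y$, we obtain

$$P_{\rm e}\le\frac1M\sum_PA_M(P)\,e^{-n(\Gamma(P,R-2\epsilon)-o(1))}.$$

By (3) and Markov's inequality, $A_M(P)\le e^{n(2R-I_P+\epsilon)}$ for all $P$ with probability $1-e^{-\Omega(n)}$. Only allowed types with $I_P\le2R+\epsilon$ then occur. Compactness and continuity give the bound $E_-$ as $\epsilon\to0$.

*2) Upper bound on the exponent.* Take $P$ feasible for $E_+$. After a slight mixture with $Q\times Q$, we may assume that $P>0$ and, for small $\epsilon$, that $I_P<2R-3\epsilon$. Extend $P$ by a channel attaining $\Gamma(P,R)$. Approximate the result by joint types with the same support and with input marginals $Q_n$. The approximating input types are allowed.

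Consider the triples $(m,m',\boldsymbol y)$ with $m,m'\le M'$ that have this joint type. Let $J$ be the number of outputs $\boldsymbol y$ for each pair. By Lemmas 2 and 3, there are at least $M'^2\lambda J/2$ triples with probability $1-e^{-\Omega(n)}$.

Put $z=e^{n\alpha(R+\epsilon,P_Y)}$. Call a triple *bad* if $\sum_{\tilde m\ne m,m'}\exp\{ng(\hat P_{\boldsymbol X_{\tilde m}\boldsymbol y})\}>z$. The indicator of this event is at most $\sum_{\tilde m\ne m,m'}\min\{1,e^{ng}/z\}$. For a uniform word $\tilde{\boldsymbol X}$,

$$M\,\mathbb E\min\{1,e^{ng(\hat P_{\tilde{\boldsymbol X}\boldsymbol y})}/z\}\le e^{-n(\epsilon-o(1))}.$$

Here we use the definition of $\alpha$ for types with $I(\tilde X;Y)\le R+\epsilon$, and the bound $1$ for the others. By (3), the expected number of bad triples is at most $e^{-n(\epsilon-o(1))}M'^2\lambda J$. Hence at least $M'^2\lambda J/4$ triples are not bad, with probability $1-e^{-\Omega(n)}$.

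Each of them contributes at least

$$\frac{W(\boldsymbol y|\boldsymbol X_m)}{3M}\exp\big\{-n[\max\{g(P_{XY}),\alpha(R+\epsilon,P_Y)\}-g(P_{X'Y})]_+\big\}$$

to $P_{\rm e}$. Summing and letting $\epsilon\to0$ gives the bound $\Gamma(P,R)+I_P-R$.

Finally, $0\le-\frac1n\log P_{\rm e}\le2\max|g|+o(1)$ for every code. Convergence in probability therefore implies convergence of the mean. ∎

## V. Concentration of the Error Probability

### A. General Metrics

Let $h(\boldsymbol x,\boldsymbol x',\boldsymbol y)$ be the probability that the decoder selects $\boldsymbol x'$ from the two-word code $\{\boldsymbol x,\boldsymbol x'\}$ on receiving $\boldsymbol y$. Let $\boldsymbol X,\boldsymbol X'$ be independent and uniform on $\mathcal T$, and let $\boldsymbol Y$ be the channel output for $\boldsymbol X$. Define

$$\Pi_n=M\,\mathbb E\big[\mathbf 1\{d(\boldsymbol X,\boldsymbol X')>\Delta_n\}\,h(\boldsymbol X,\boldsymbol X',\boldsymbol Y)\big]. \tag{4}$$

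This is an explicit sum over polynomially many joint types. For $P_{XX'Y}$ with $P_{XX'}\in\mathcal Q$, put

$$F(P)=D(P_{Y|X}\|W|Q)+I(X';XY)+[g(P_{XY})-g(P_{X'Y})]_+.$$

We say that *pairwise errors dominate* if

$$\inf\{F:d>\Delta\}<\min\{F:\ d\ge\Delta,\text{ and }I(X;X')\ge2R\text{ or }I(X';XY)\le R\}. \tag{5}$$

**Theorem 2.** Let $g$ be continuous. Assume (C1), (C2), (5) and $K\le\eta n/200$. Then

$$\mathbb E\Big|\frac{P_{\rm e}}{\Pi_n}-1\Big|\le e^{-\Omega(n)},\qquad \mathbb E\log P_{\rm e}=\log\Pi_n+o(1). \tag{6}$$

Let $\nu_n$ be the law of $(\boldsymbol X,\boldsymbol X',\boldsymbol Y)$ weighted by the integrand in (4) and normalized. Theorem 2 follows from a statement that also covers matched metrics.

**Proposition 1.** Let the metric be continuous or matched. Assume (C1), (C2) and $K\le\eta n/200$. Suppose that $\Pi_n\ge e^{-O(n)}$ and that $P_{\rm e}\ge e^{-O(n)}$ for every code. If, for some $\gamma>0$, the empirical informations satisfy

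$$\nu_n\big[I(X;X')\le2R-\gamma,\ I(X';XY)\ge R+\gamma\big]\ge1-e^{-\gamma n}, \tag{7}$$

then (6) holds.

*Proof:* Stalling contributes a doubly exponentially small amount, which we ignore. Let $\phi(P)=\sum_{\boldsymbol y}W(\boldsymbol y|\boldsymbol x)h(\boldsymbol x,\boldsymbol x',\boldsymbol y)$ for a pair of type $P$, and let $U=\frac1M\sum_PA_M(P)\phi(P)$. Since $\Pi_n=M\sum_{P\text{ allowed}}\lambda(P)\phi(P)$,

$$\mathbb E\Big|\frac U{\Pi_n}-1\Big|\le\sum_P\nu_n(P)\,\mathbb E\Big|\frac{A_M(P)}{M^2\lambda(P)}-1\Big|.$$

By (2), each expectation on the right is at most $3$. By Lemma 3, it is exponentially small when $I_P\le2R-\gamma$. Thus (7) makes the sum exponentially small.

Next fix the transmitted message and $\boldsymbol y$. Let $r_j$ be the decoding weight of competitor $j$ divided by that of the transmitted word, so that $h_j=r_j/(1+r_j)$. With $r=\sum_jr_j$, the conditional error probability is $r/(1+r)\le\sum_jh_j$. Since $1+r\le(1+r_j)(1+r-r_j)$, we also have

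$$\frac r{1+r}\ge\sum_j\frac{h_j}{1+r-r_j}\ge\sum_jh_j\Big(1-\sum_{l\ne j}h_l\Big).$$

Both bounds persist in the ML limit. Put $\mu(\boldsymbol x,\boldsymbol y)=M\,\mathbb E[\mathbf 1\{d(\boldsymbol x,\boldsymbol X')>\Delta_n\}h(\boldsymbol x,\boldsymbol X',\boldsymbol y)]$. Applying (2) with $k=2,3$ gives

$$0\le\mathbb E[U-P_{\rm e}]\le2\,\mathbb E\min\{\mu,\mu^2\}=2\Pi_n\,\mathbb E_{\nu_n}\min\{1,\mu\}.$$

Given $(\boldsymbol x,\boldsymbol y)$, the $\nu_n$-probability that $I(X';XY)\ge R+\gamma$ is at most $e^{-n(\gamma-o(1))}/\mu(\boldsymbol x,\boldsymbol y)$. Together with (7), this shows that $\nu_n[\mu>e^{-\gamma n/2}]\le e^{-\Omega(n)}$. Since $P_{\rm e}\le U$, the first claim in (6) follows. The second follows from Markov's inequality, because $\log P_{\rm e}$ and $\log\Pi_n$ are $O(n)$. ∎

*Proof of Theorem 2:* An allowed joint type contributes $e^{-n(F+o(1))}$ to the expectation in (4). By compactness, (5) remains true when $2R$ and $R$ are replaced by $2R-\gamma$ and $R+\gamma$ for small $\gamma$. This gives (7), after decreasing $\gamma$. The two lower bounds required by Proposition 1 hold because $g$ is bounded. ∎

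### B. The Bhattacharyya Distance

Let $b(x,x')=-\log\sum_y\sqrt{W(y|x)W(y|x')}$. In this subsection, $b$ is finite and not identically zero, and $d(P)=\mathbb E_Pb$.

For $\rho>0$, let $P_\rho$ minimize the strictly convex function $I_P+d(P)/\rho$ on $\mathcal Q$. It is positive and symmetric, and Lagrange multipliers give

$$P_\rho(x,x')=Q(x)Q(x')\,e^{s(x)+s(x')-b(x,x')/\rho} \tag{8}$$

for some function $s$. Put $R_\rho=I_{P_\rho}$ and $\Delta_\rho=d(P_\rho)$. Both are positive. Moreover, $R_\rho$ is continuous in $\rho$ and tends to zero as $\rho\to\infty$. Hence every rate $0<R<R_1$ equals $R_\rho$ for some $\rho>1$.

At such a rate, the constant composition expurgated exponent [2], [10] is

$$E_{\rm B}(R,Q)=\min_{P\in\mathcal Q:\ I_P\le R}\{d(P)+I_P-R\}=\Delta_\rho,$$

because $d(P)+I_P-R\ge d(P)+\rho(I_P-R)\ge\Delta_\rho$ on the feasible set. Define

$$P^*(x,x',y)=P_\rho(x,x')e^{b(x,x')}\sqrt{W(y|x)W(y|x')},\qquad \ell(x,x',y)=\log\frac{W(y|x')}{W(y|x)}.$$

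Call $W$ *singular* if $W(y|x)$ is a function of $x$ times a function of $y$ on its support. Put $\chi=0$ in that case and $\chi=1$ otherwise.

Call $W$ *nonlattice* if neither the numbers $b(x,x')$ nor the differences $\ell(x,x',y)-\ell(x,x',y')$, taken on the support of $P^*$, lie in a discrete subgroup of $\mathbb R$. Finally, let

$$v=\min_f\mathbb E_{P^*}\big(\ell-f(X')+f(X)\big)^2.$$

**Theorem 3.** Let $\rho>1$ and $R_\rho/2<R\le R_\rho$, and suppose that $0\le\Delta_n-\Delta_\rho=O(n^{-1}\log n)$. Use a matched metric with $1/2<\beta\le\infty$. There is $c>0$ such that (6) holds whenever $K\le cn$. Moreover,

$$p\asymp n^{-1/2}e^{-nR_\rho+n(\Delta_n-\Delta_\rho)/\rho},\qquad \Pi_n\asymp Kn^{-\chi/2}e^{-n\Delta_n}. \tag{9}$$

If $W$ is nonlattice, then

$$\Pi_n=(1+o(1))\frac{\kappa_\beta\,K\,e^{-n\Delta_n}}{(\rho-1)\sqrt{2\pi nv}},\qquad \kappa_\beta=\frac{\pi}{\beta\sin(\pi/(2\beta))},\quad\kappa_\infty=2. \tag{10}$$

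*Proof:* See Appendix C.

The case $R<R_\rho$ lies within the range of [8], where the theorem sharpens the exponent to the error probability itself. In the case $R=R_\rho$ and $M\asymp e^{nR}$, eliminating $\Delta_n$ from (9) gives

$$\Pi_n\asymp K^{1-\rho}\,n^{-(\rho+\chi)/2}\,e^{-nE_{\rm B}(R,Q)}.$$

Thus a linear load gains a factor $n^{1-\rho}$ over a bounded one.

**Corollary 2.** Let $b$ be finite and not identically zero. Let $R=R_\rho$ with $\rho>1$, and let $M\asymp e^{nR}$. Take $\Delta_n=\Delta_\rho+\frac\rho n\log(c'n^{3/2})$ with $c'>0$ sufficiently small. With probability $1-e^{-\Omega(n)}$, the RGV code has ML error probability

$$P_{\rm e}\asymp n^{1-(3\rho+\chi)/2}\,e^{-nE_{\rm B}(R,Q)}.$$

The exponent $E_{\rm B}(R,Q)$ is at least Gallager's expurgated exponent for the same $Q$ [10], and the power of $n$ is strictly below $-1/2$. Corollary 2 therefore improves the matched-decoding bound of [10] for these channels at all rates $0<R<R_1$. Doubling $M$ and discarding the worse half of the code gives the same upper bound for the maximal error probability.

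## VI. Rates Above the Gilbert–Varshamov Rate

Under (1), every coupling with $I_P\le R$ is feasible for $E_+$. The TRC exponent is then at most $E_{\rm ex}(R,Q)$, as observed in [8]. We show that this ceiling comes from the rate condition and not from the construction.

**Theorem 4.** There are a channel with four inputs, an additive metric $g$, a distance $d\in\Omega$, a threshold $\Delta$ and a rate $R$ with the following properties.

1. $E_{\rm ex}(R,Q')\le0$ for every composition $Q'$.
2. For uniform $Q$ we have $R>2R_{\rm GV}$. The construction never stalls at rate $R$, and every code it produces has $P_{\rm e}\le e^{-\Omega(n)}$.

The example uses parallel channels, as in Lapidoth's demonstration [18] that structured codes can outperform independent codewords under mismatch. Here the structure is produced by the unmodified RGV construction.

*Proof:* Rates and entropies are in bits in this proof, and $h_2$ is the binary entropy. Let $\mathcal X=\mathcal Y=\{0,1\}^2$. The first bit is noiseless and the second is flipped with probability $0.01$. Take $R=1.82$, $\beta=2\cdot10^6$ and

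$$g(P)=-\beta\big(0.005\,P[X_1\ne Y_1]+P[X_2\ne Y_2]\big).$$

*Part 1.* We first find a coupling $P_{\tilde XY}$ of $Q'$ and its output distribution such that $I(\tilde X;Y)\le R$ and $g(P_{\tilde XY})\ge g(Q'\times W)$.

If $Q'[X_2=1]\notin[1/4,3/4]$, then $H(Q')\le1+h_2(1/4)<R$, and $Q'\times W$ will do. Otherwise the laws of $X_2$ and $Y_2$ differ by at most $0.005$. Couple $\tilde X_2$ with $Y_2$ so that they disagree with at most this probability, and draw $\tilde X_1$ from $Q'$ given $\tilde X_2$. Then $I(\tilde X;Y)\le1$ and $g\ge-0.01\beta=g(Q'\times W)$.

In both cases $\alpha(R,P_Y)\ge g(Q'\times W)$. Now let $(X,Y)\sim Q'\times W$, let $(X',Y)$ attain $\alpha(R,P_Y)$, and let $X-Y-X'$ be a Markov chain. Then $I(X;X')\le R$, and the bracket in $\Gamma$ equals $R-I(X';Y)$. Also $I(X;X')+I(X';Y|X)=I(X';Y)$. Therefore $E_{\rm ex}(R,Q')\le0$.

*Part 2.* Let $\delta_1,\delta_2$ be the normalized Hamming distances between the first and second components of two words. Put $\tau=10^{-6}$, $\Delta_n=\Delta=0$ and

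$$d=\max\big\{\delta_2-0.021,\ \min\{\tau-\delta_2,\ \delta_1-400\tau\}\big\}.$$

Then $R_{\rm GV}\le1-h_2(0.021)<0.86$.

Except with exponentially small probability, at most a fraction $0.0103$ of the second bits are flipped. The metric of the transmitted word then exceeds that of each competitor by at least $\beta\tau=2$. This is clear if $\delta_2>0.021$. In the other allowed case, it follows from $0.005\delta_1-\delta_2>\tau$. Since $Me^{-2n}$ is exponentially small, so is $P_{\rm e}$.

It remains to show that a code which cannot be extended has more than $M$ words. Every word of $\mathcal T$ has $\delta_2\le0.021$ from some codeword. Choose a maximal set $\mathcal U$ of second components of codewords with pairwise distances greater than $2\tau$. Balls of radius $0.021+2\tau$ around $\mathcal U$ cover all possible second components, so

$$|\mathcal U|\ge2^{n(1-h_2(0.021+2\tau)-o(1))}.$$

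Fix $\boldsymbol u\in\mathcal U$. The second component of every codeword is at distance greater than $0.021$ or less than $\tau$ from $\boldsymbol u$. A word with second component $\boldsymbol u$ can thus be excluded only by a codeword with $\delta_2<\tau$ and $\delta_1\le400\tau$. There are $2^{n(1-o(1))}$ such words. Hence at least $2^{n(1-h_2(400\tau)-o(1))}$ codewords have their second component within $\tau$ of $\boldsymbol u$.

These groups of codewords are disjoint for different $\boldsymbol u$. The rate of the code is therefore at least $2-h_2(0.021+2\tau)-h_2(400\tau)-o(1)>1.84$. ∎

## VII. Conclusions

Under the overlap and continuity conditions, the TRC formula for RGV codes holds up to a load linear in the block length. When pairwise errors dominate, the error probability itself concentrates, and the additional load improves the prefactor of the expurgated bound. We have not shown that the prefactor in Corollary 2 is optimal among all codes. Above $R_{\rm GV}$, Theorem 4 shows that the ensemble can exceed the expurgated exponent, and its exact exponent there remains open.

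## Appendix A: Proof of Lemma 1

For $X_1,\dots,X_4$, each with law $Q$, put

$$\Xi=I(X_2;X_1)+I(X_3;X_1X_2)+I(X_4;X_1X_2X_3).$$

Let $3R+\sigma$ be the minimum of $\Xi$ subject to $I(X_i;X_{i+1})\ge R$ for all $i$ modulo $4$. Clearly $\sigma\ge0$.

Suppose that $\sigma=0$. A minimizer is then a Markov chain $X_1-X_2-X_3-X_4$ with $I(X_1;X_2)=I(X_2;X_3)=R$. Data processing gives

$$R\le I(X_1;X_4)\le I(X_1;X_3)\le I(X_1;X_2)=R,$$

so $X_1-X_3-X_2$ is also a Markov chain. The conditional law $C=P_{X_1|X_2}(\cdot|X_2)$ is consequently a function of $X_2$ and also a function of $X_3$. Hence

$$R=I(X_1;C)\le H(C)\le I(X_2;X_3)=R,$$

and $R\in\mathcal R_0$. Thus $\sigma>0$ when $R\notin\mathcal R_0$.

If $K\le n$, every forbidden type has $\lambda(P)\le n/M$, and so $I_P\ge R-o(1)$. By compactness, four independent uniform words have all four cyclically consecutive pairs forbidden with probability at most $e^{-n(3R+\sigma-o(1))}$. For every $\boldsymbol x$, this probability equals

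$$\frac1N\sum_{\boldsymbol x'\in\mathcal T}\Big(\frac{|\mathcal B(\boldsymbol x)\cap\mathcal B(\boldsymbol x')|}N\Big)^2.$$

The fraction of words that are twins of $\boldsymbol x$ is therefore at most $e^{-n(R+\sigma-6\eta-o(1))}$. Taking $\eta=\min\{\sigma/10,R/2\}$ proves part 1.

Being twins depends only on the joint type. Under (C1), a type of twins has $\lambda(P)\le e^{-n(R+3\eta)}$, and hence $I_P>R+\eta$. This proves part 2.

Under (1) we have $V\le Ne^{-n(R+2\delta-o(1))}$, so there are no twins when $3\eta<2\delta$. This proves part 3. ∎

## Appendix B: Proof of Lemma 2

For part 1, note that $(1-K)N\le|\mathcal T_j|\le N$. This gives $\mathsf p\le((1-K)N)^{-k}$. Every draw at an unprescribed index avoids the balls of the prescribed words with probability at least $1-2kp$. Hence $\mathsf p\ge(1-2kK)N^{-k}$.

For part 2, put $\theta=e^{-n\eta}$. If $K\le\theta$, part 1 applies, so assume $K>\theta$. Then $Ne^{-n(R+3\eta)}\le\theta V$. Thus each word has at most $\theta V$ twins, and the balls of two non-twins share at most $\theta V$ words. Also $p\le\theta$ and $e^K\le\theta^{-1/200}$.

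*Step 1: the available words.* A word is *clean* at time $i$ if it is not a twin of any of $\boldsymbol X_1,\dots,\boldsymbol X_i$. Put

$$q_i=(1-p)^i,\qquad a_i=\frac{|\mathcal T_i|}N,\qquad f_i(\boldsymbol v)=\frac{|\mathcal B(\boldsymbol v)\cap\mathcal T_i|}V,\qquad D_i=\max_{\boldsymbol v\text{ clean}}|f_i(\boldsymbol v)-q_i|.$$

Let $t=\theta^{1/3}$ and $\Lambda=2e^{2K}$, and note that $q_i\ge e^{-2K}\ge\theta^{1/100}$. The average of $f_i$ over $\mathcal T$ is $a_i$, and the fraction of unclean words is at most $K\theta\le t$. Hence

$$|a_i-q_i|\le D_i+t. \tag{11}$$

Let $\tau$ be the first $i$ with $D_i>\theta^{1/4}$, or $M$ if there is none. For $j<\tau$ and clean $\boldsymbol v$, we have $a_j\ge1/\Lambda$, $q_j\le2a_j$ and $f_j(\boldsymbol v)\le2a_j$. For every $\boldsymbol v$ and $j<\tau$, define

$$\xi_j(\boldsymbol v)=\mathbf 1\{\boldsymbol X_{j+1}\text{ is not a twin of }\boldsymbol v\}\,\frac{|\mathcal B(\boldsymbol v)\cap\mathcal T_j\cap\mathcal B(\boldsymbol X_{j+1})|}V,$$

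$$\zeta_j(\boldsymbol v)=\frac{|\{\boldsymbol u\in\mathcal B(\boldsymbol v):\boldsymbol u\text{ is a twin of }\boldsymbol X_{j+1}\}|}V.$$

Both lie in $[0,\theta]$. Counting pairs shows that their conditional means given the past satisfy $\bar\xi_j\le\Lambda p$ and $\bar\zeta_j\le\theta\Lambda p$. For each of the two sequences, the conditional variances therefore sum to at most $\theta\Lambda K$.

Apply Freedman's inequality and a union bound over $\boldsymbol v$. All partial sums of $\xi_j-\bar\xi_j$ and of $\zeta_j-\bar\zeta_j$ are at most $t$ in absolute value, except with probability

$$4N\exp(-\theta^{-1/4})\le\varepsilon_n:=\exp(-\theta^{-1/5}).$$

Assume that this holds. Up to time $\tau$, the unclean fraction of every ball is then at most $t+\theta\Lambda K\le2t$.

Let $\boldsymbol v$ be clean at time $i\le\tau$, and let $j<i$. Summing over the words that may be removed from $\mathcal B(\boldsymbol v)$ gives

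$$\bar\xi_j(\boldsymbol v)=\frac p{a_jV}\sum_{\boldsymbol u\in\mathcal B(\boldsymbol v)\cap\mathcal T_j}\big(f_j(\boldsymbol u)-\omega_{\boldsymbol u}\big),\qquad0\le\omega_{\boldsymbol u}\le\theta,$$

where $\omega_{\boldsymbol u}$ accounts for the twins of $\boldsymbol v$. Separating clean from unclean $\boldsymbol u$, we find

$$\Big|\bar\xi_j(\boldsymbol v)-\frac{pq_jf_j(\boldsymbol v)}{a_j}\Big|\le\frac p{a_j}\big(D_jf_j(\boldsymbol v)+3t\big).$$

By (11), $|f_j(\boldsymbol v)-a_j|\le2D_j+t$. It follows that $|\bar\xi_j(\boldsymbol v)-pq_j|\le p(6D_j+4\Lambda t)$. Since $f_i(\boldsymbol v)=1-\sum_{j<i}\xi_j(\boldsymbol v)$ and $q_i=1-p\sum_{j<i}q_j$,

$$D_i\le(1+4\Lambda K)t+6p\sum_{j<i}D_j.$$

The discrete Gronwall inequality gives

$$D_i\le(1+4\Lambda K)\,t\,e^{6K}\le9e^{9K}t<\theta^{1/4}.$$

Call a history *regular* if $D_j\le\theta^{1/4}$ at all its times. We have shown that the whole history is regular, and so does not stall, except with probability $\varepsilon_n$. On a regular history, $a_j$ and $f_j(\boldsymbol v)$, for clean $\boldsymbol v$, both equal $q_j(1+O(\theta^{1/5}))$.

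*Step 2: prescribed codewords.* After a regular history, any given word is drawn with probability at most $\Lambda/N$. Hence $\mathsf p\le(\Lambda/N)^k+\varepsilon_n=O(e^{8K})N^{-k}$.

Now let the prescribed words be pairwise allowed, with no two of them twins. Call $\boldsymbol x_l$ *pending* at time $j$ if $i_l>j$. Let $\mathcal H_j$ be the event that the history up to time $j$ is regular, all prescribed draws so far have occurred, and all pending words are available and clean. Given $\mathcal H_j$, there are two cases.

- If $j+1=i_l$, then $\boldsymbol x_l$ is drawn with probability $(1+O(\theta^{1/5}))/(Nq_j)$. The other pending words stay available and clean.
- Otherwise, let $k_j$ words be pending. Their balls overlap in $O(\theta V)$ words, and they have $O(\theta V)$ twins. They all stay available and clean with probability $1-k_jp(1+O(\theta^{1/5}))$.

Loss of regularity removes probability at most $\varepsilon_n$ in total. The sum of $k_j$ over the steps of the second kind is $\sum_l(i_l-l)$. Therefore

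$$\mathbb P[\mathcal H_M]=\big(1+O((K+1)\theta^{1/5})\big)\prod_{l=1}^k\frac{(1-p)^{i_l-l}}{N(1-p)^{i_l-1}}+O(\varepsilon_n)=\big(1+O(\theta^{1/6})\big)N^{-k}.$$

If all prescribed draws occur but $\mathcal H_M$ fails, then either the history is irregular or some other draw is a twin of a pending word. This has probability at most

$$\varepsilon_n+Mk\theta V(\Lambda/N)^{k+1}=O(\theta^{1/2})N^{-k}.$$

This proves (2). ∎

## Appendix C: Proof of Theorem 3

*Step 1: the overlap conditions.* By the definition of $P_\rho$, a coupling with $d(P)\le\Delta_\rho$ has $I_P\ge R_\rho$, with equality only for $P=P_\rho$.

Let $X,X',X''$ each have law $Q$, with $d(P_{XX'})\le\Delta_\rho$ and $d(P_{X''X'})\le\Delta_\rho$. Suppose that $I(X';XX'')\le R_\rho$. Then both pairs have law $P_\rho$, and

$$P(x'|x,x'')=P_\rho(x'|x)=P_\rho(x'|x'')\quad\text{whenever }P(x,x'')>0.$$

By (8), the difference $b(x,\cdot)-b(x'',\cdot)$ is constant for such pairs. Evaluating it at $x$ and at $x''$ gives $b(x,x'')=0$. Hence $d(P_{XX''})=0$.

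By compactness, $I(X';XX'')$ exceeds $R_\rho$ by a fixed amount whenever $d(P_{XX''})\ge\Delta_\rho/2$. For small $\eta$, twins therefore have distance below $\Delta_\rho/2$, which gives (C2). The fraction of words within this distance of a given word is at most $e^{-n(R_\rho+\Delta_\rho/(2\rho)-o(1))}$, which gives (C1). Take $c=\eta/200$.

*Step 2: change of measure.* Let $\mathbb E^*$ refer to $n$ independent triples with law $P^*$. Let $\mathcal E$ be the event that both input words lie in $\mathcal T$. Put

$$T=\sum_ib(X_i,X_i')-n\Delta_n,\qquad L=\sum_i\ell(X_i,X_i',Y_i),\qquad r=|\mathcal X|.$$

The product $W(\boldsymbol y|\boldsymbol x)h$ vanishes off the support of this law. On the support,

$$W(\boldsymbol y|\boldsymbol x)h=\sqrt{W(\boldsymbol y|\boldsymbol x)W(\boldsymbol y|\boldsymbol x')}\,\psi(L),\qquad\psi(L)=\frac{e^{-L/2}}{1+e^{-\beta L}}\le1,$$

with the pointwise limit when $\beta=\infty$. By (8),

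$$p=G_n\,\mathbb E^*\big[\mathbf 1_{\mathcal E}\mathbf 1\{T\le0\}e^{T/\rho}\big], \tag{12}$$

$$\Pi_n=MG_ne^{-n\Delta_n}\,\mathbb E^*\big[\mathbf 1_{\mathcal E}\mathbf 1\{T>0\}e^{-(1-1/\rho)T}\psi(L)\big], \tag{13}$$

where

$$G_n=\frac{e^{n\Delta_n/\rho-2n\mathbb E_{Q_n}s}}{Q^n(\mathcal T)^2}\asymp n^{r-1}e^{-nR_\rho+n(\Delta_n-\Delta_\rho)/\rho}.$$

The last step uses Stirling's formula and $2\mathbb E_Qs=R_\rho+\Delta_\rho/\rho$.

Exchanging the two inputs preserves $P^*$, $\mathcal E$ and $T$, and changes the sign of $L$. We may therefore replace $\psi$ in (13) by its even part. This is

$$\frac{\cosh((\beta-1)L/2)}{2\cosh(\beta L/2)},\qquad\text{or }\tfrac12e^{-|L|/2}\text{ if }\beta=\infty.$$

It is positive and continuous, decays exponentially because $\beta>1/2$, and has integral $\kappa_\beta$.

*Step 3: local limit theorem.* We use Stone's theorem [19] in the following form. Let $Z_i\in\mathbb R^k$ be i.i.d. and finitely supported, with nonsingular covariance $\Sigma$. Let $\mathbb G$ be the closed subgroup generated by the differences of support points.

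- The sum $\sum_{i\le n}Z_i$ lies in any unit cube with probability $O(n^{-k/2})$, uniformly in the cube.
- Suppose that $z_n$ lies in the coset of $\mathbb G$ carrying the sum and that $z_n-n\mathbb EZ_1=o(\sqrt n)$. Then the law of $\sum_iZ_i-z_n$, multiplied by $(2\pi n)^{k/2}\sqrt{\det\Sigma}$, converges vaguely to Haar measure on $\mathbb G$. This measure is normalized so that the measure of large balls is asymptotic to their volume.

Let $Z'$ consist of $r-1$ symbol indicators of $X$, $r-1$ symbol indicators of $X'$, and $b$. Let $Z=(Z',\ell)$. The means of $b$ and $\ell$ are $\Delta_\rho$ and $0$.

Consider a relation $f(x)+f'(x')+c_1b+c_2\ell=0$ on the support of $P^*$. Setting $x=x'$ gives $f'=-f$. Adding the relation with the inputs exchanged gives $c_1=0$. Thus $Z'$ has nonsingular covariance, and so does $Z$ unless $W$ is singular. In the singular case, $L=0$ on $\mathcal E$, and we use $Z'$ in (13) as well.

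Since $P_\rho>0$, the group $\mathbb G$ projects onto $\mathbb Z^{2r-2}$ in the indicator coordinates. The kernel of this projection spans the remaining coordinates, because $\mathbb G$ spans the whole space. Consequently, the coset carrying the sum has points that satisfy $\mathcal E$ and lie within a fixed distance of any prescribed value of the remaining coordinates.

We can thus choose $z_n$ with $|T|$ and $|L|$ bounded, and with either $T\le-1$ or $T\ge1$. A small neighbourhood of $z_n$ gives a lower bound on each expectation in (12) and (13). Summing the uniform estimate over unit cubes gives matching upper bounds, since the weights decay exponentially. The two expectations have orders $n^{-(2r-1)/2}$ and $n^{-(2r-1+\chi)/2}$, respectively. This proves (9).

For a nonlattice channel, $\mathbb G=\mathbb Z^{2r-2}\times\mathbb R^2$. Indeed, it contains the vectors $(0,2b(x,x'),0)$ and $(0,0,\ell(x,x',y)-\ell(x,x',y'))$. Let $\Sigma$ and $\Sigma'$ be the covariances of $Z$ and $Z'$. The ratio of the expectation in (13) to that in (12) is asymptotic to

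$$\frac1{\sqrt{2\pi n}}\sqrt{\frac{\det\Sigma'}{\det\Sigma}}\cdot\frac{\kappa_\beta\,\rho/(\rho-1)}{\rho}.$$

The quotient $\det\Sigma/\det\Sigma'$ is the residual variance of $\ell$ after linear regression on $Z'$. Since $\ell$ is antisymmetric, the regression has the form $f(X')-f(X)$, and the quotient equals $v$. This proves (10).

*Step 4: concentration.* By (13) and Step 3, the density of $\nu_n$ with respect to $(P^*)^n$ is bounded by a polynomial in $n$. Under $\nu_n$, the joint type therefore lies in any fixed neighbourhood of $P^*$ with probability $1-e^{-\Omega(n)}$.

Under $P^*$ we have $I(X;X')=R_\rho<2R$. We also have $I(X';Y|X)>0$. Otherwise $P^*(\cdot|x,x')=P^*(\cdot|x,x)=W(\cdot|x)$ for all $x,x'$, and symmetry would make all rows of $W$ equal. Hence $I(X';XY)>R_\rho\ge R$, and (7) holds.

Finally, (9) gives $\Pi_n\ge e^{-O(n)}$. Every code has $P_{\rm e}\ge e^{-O(n)}$, because any two codewords share an output. Proposition 1 now gives (6). ∎
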